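# Limits of projection based model reduction for stochastic systems with cubic drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well controlled stochastic differential equations with one-sided Lipschitz drift can be approximated on linear subspaces. Our main example is a reaction diffusion system on a weighted graph with $n$ vertices. It has the nonlinearity $v-v^3$, two inputs and spatially constant multiplicative Lévy noise, which may vanish. Its linear part has an exact realization of order at most ten. Nevertheless, for arbitrarily large $n$, every subspace of dimension at most $n/(9\log_2n)$ leaves a state error of at least a constant times $(\log n)^{-35}\|B\|\|u\|$ for some control $u$ of polylogarithmic norm, where $B$ is the input matrix. Hence, accuracy $\varepsilon$ on this scale can require $\exp(c\varepsilon^{-1/35})$ states, whichever Gramians are used. A bound of the same form, with a smaller exponent, holds for a single output if there is no noise, the linear part is a general symmetric matrix and the reduced coefficients have finite precision. Conversely, for noise-free convex gradient systems with a fixed number of inputs and a given bound on the control energy, a Galerkin model with $\exp(O(\varepsilon^{-2}))$ states always suffices. The exponent $2$ is optimal in that class.

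## 1 Introduction

Projection based model order reduction replaces a large state space by a small linear subspace. Its accuracy is therefore limited by the Kolmogorov widths of the set of states. For linear control systems, such widths are tied to Gramians and Hankel singular values (HSVs) [13]. They can decay algebraically for transport and wave problems [4, 6], whereas the Gramians of linear diffusion problems with few inputs have rapidly decaying eigenvalues [5]. For nonlinear control systems, upper estimates of widths are given in [14]. Balanced truncation (BT) with an a priori error bound is available under incremental stability and symmetry assumptions [2, 7].

Redmann [11] developed BT for stochastic equations with a drift of one-sided linear growth and later treated nonlinear diffusion terms [12]. The Gramians in [11] solve linear matrix inequalities in which the nonlinearity appears only through a scalar shift. If they also satisfy one-sided Lipschitz conditions, the error is bounded by the truncated HSVs. Since these conditions may be incompatible with small HSVs, [11] proposes weaker, averaged conditions and computes Gramians from the matrix inequalities alone. For cubic reaction diffusion equations on an interval, the resulting HSVs decay fast and predict the observed error well. This raises the question of whether some choice of Gramians gives both a valid bound and fast decay for such equations in general.

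We show that the answer is negative once the spatial grid is replaced by a weighted graph. In Theorem 3.1, the linear part has order at most ten, but every projection method needs $\exp(c\varepsilon^{-1/35})$ states to reach state accuracy $\varepsilon$. Theorem 4.1 gives a version with one output, for noise-free systems with a general symmetric linear part and reduced coefficients of finite precision. For noise-free convex gradient systems, we then show that the worst-case order is $\exp(\varepsilon^{-2+o(1)})$. To our knowledge, exponential lower bounds were not known for dissipative reaction diffusion systems with a fixed number of inputs.

Some ingredients are classical. Threshold functions in many variables are hard to approximate by a fixed linear space, an idea due to Barron [1]. We use it through the Fourier expansion of the majority function [9]. Our main step is to make a contractive reaction diffusion system with two inputs evaluate exponentially many majorities at polynomial control cost. Section 4 ends with a metric entropy argument, compare [10]. The upper bound uses standard estimates for gradient flows and their implicit Euler discretization [3, 8].

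Section 2 fixes the setting. Section 3 contains the main example and its consequences for Gramians. A single output is treated in Section 4. Section 5 provides the upper bound and the optimality of its exponent. Auxiliary results are collected in the appendix.

## 2 Setting, notation and goal

Let $M$ be a real square integrable Lévy process with mean zero and $\mathbb E[M(t)^2]=Kt$, where $0\le K\le1$. The case $M=0$ is included. We consider the following instance of the systems in [11]:
$$
dx(t)=[Ax(t)+Bu(t)+f(x(t))]dt+x(t-)dM(t),\quad x(0)=0,\qquad y(t)=Cx(t), \tag{1}
$$
where $t\in[0,1]$, $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. All controls below are deterministic. We write $\|z\|_{L^2}^2=\mathbb E\int_0^1\|z(t)\|_2^2dt$, and $x^{\circ3}$ is the componentwise cube.

Given $V,W\in\mathbb R^{n\times r}$ with $W^\top V=I$, the reduced system is
$$
dx_r(t)=W^\top[AVx_r(t)+Bu(t)+f(Vx_r(t))]dt+x_r(t-)dM(t),\quad x_r(0)=0, \tag{2}
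$$
with output $y_r=CVx_r$. However $x_r$ is generated, we have
$$
\|x-Vx_r\|_{L^2}\ge\|\operatorname{dist}(x,\operatorname{im}V)\|_{L^2}. \tag{3}
$$

For (1), the Gramians of [11] are matrices $P,Q>0$ with
$$
\tilde AP+P\tilde A^\top\le-BB^\top,\qquad \tilde A^\top Q+Q\tilde A\le-C^\top C,\qquad \tilde A=A+(c_1+\tfrac K2)I. \tag{4}
$$
They are subject to further conditions on $f$ involving a second constant $c_2$. The HSVs are $\sigma_j=\sqrt{\lambda_j(PQ)}$, with eigenvalues in decreasing order. Let $c=\max\{0,2(c_2-c_1)\}$. *Average monotonicity Gramians* for a set $\mathcal U$ of controls [11, Definition 4.5] satisfy
$$
\mathbb E[x(t)^\top P^{-1}x(t)]\le e^{ct}\|u\|_{L^2}^2,\qquad u\in\mathcal U, \tag{5}
$$
see the proof of [11, Theorem 4.7]. For *global one-sided Lipschitz Gramians*, [11, Corollary 6.2] shows that BT achieves
$$
\|y-y_r\|_{L^2}\le2e^{c/2}\sum_{j>r}\sigma_j\,\|u\|_{L^2}\qquad\text{for all }u. \tag{6}
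$$

**Definition 2.1.** A graph Laplacian is a symmetric matrix with nonpositive off-diagonal entries and zero row sums. We call (1) a *reaction diffusion system on a graph* if $f(x)=x-x^{\circ3}$ and $-A-2I$ is a graph Laplacian.

These systems satisfy the strongest assumptions of [11]. In particular, global one-sided Lipschitz Gramians exist with $c_1=c_2=1$ by [11, Example 4.10 and Proposition 4.15]. Our goal is to find out how slowly the right-hand side of (3) can decay in $r$.

Below, $O(\cdot)$, $o(\cdot)$ and $\asymp$ refer to a parameter $k\to\infty$. They are uniform in time, in $M$ and in the choice of the test control.

## 3 A reaction diffusion system without small dominant subspaces

**Theorem 3.1.** Let $k$ be odd and sufficiently large, $n=(2k+1)2^k$ and $\rho_k=3k^{69/2}$. There are a reaction diffusion system on a graph with $n$ vertices and $B\in[-1,1]^{n\times2}$, and finitely many piecewise constant controls $u_\alpha$ with $\|u_\alpha\|_{L^2}\le\rho_k$, such that the following holds for every $M$ as in Section 2.

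(a) The image of $B$ lies in an $A$-invariant subspace of dimension at most $10$.

(b) For every subspace $\mathcal V$ with $\dim\mathcal V\le2^{k-2}$, the state $x_\alpha$ belonging to some $u_\alpha$ satisfies
$$
\|\operatorname{dist}(x_\alpha,\mathcal V)\|_{L^2}\ge\frac1{25}\sqrt{\frac nk}\ge\frac{k^{-35}}{110}\|B\|_2\,\rho_k .
$$

Note that $k\le\log_2n$ and $2^{k-2}\ge n/(9\log_2n)$. The graph consists of $2^k$ copies of one tree, which we study first.

### 3.1 A tree that evaluates a majority

The tree has a center with state $w$ and $k$ legs with states $(p_i,q_i)$. The edge between $p_i$ and $q_i$ has weight $\frac12$, and the edge between $w$ and $p_i$ has weight $\lambda=k^{-8}$. Let $L$ be the Laplacian and $X=(w,p,q)\in\mathbb R^{2k+1}$. Given a label $\beta\in\{\pm1\}^k$, we consider $\dot X=-LX-X^{\circ3}+B^\beta U$ with $X(0)=0$, where $B^\beta$ is defined by
$$
\begin{aligned}
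\dot p_i&=\tfrac12(q_i-p_i)+\lambda(w-p_i)-p_i^3+\beta_ib_i,\\
\dot q_i&=\tfrac12(p_i-q_i)-q_i^3-\beta_ib_i,\\
\dot w&=\lambda\sum_{i=1}^k(p_i-w)-w^3,\qquad\qquad b_i=U_1-\tfrac ikU_2 .
\end{aligned} \tag{7}
$$
A word $\alpha\in\{\pm1\}^k$ is encoded in the control
$$
U_\alpha(t)=\begin{cases}\alpha_j\,(k^6+jk^9,\ k^{10})^\top,&t\in[2j-2,2j-1),\\ \alpha_j\,(k^6-jk^9,\ -k^{10})^\top,&t\in[2j-1,2j),\end{cases}\qquad j=1,\dots,k,
$$
with $U_\alpha(t)=0$ for $t\ge2k$. On the $j$th pair of intervals, we have $b_i=\alpha_j(k^6\pm(j-i)k^9)$. Hence, $k^6\le|b_i|\le k^{10}$ on $[0,2k)$.

Leg $i$ essentially follows the cube root of $b_i$. As the cube root is steep only near zero, the two intervals nearly cancel unless $j=i$. The center adds up what remains, and diffusion then spreads the sum over the tree.

**Proposition 3.2.** Let $k$ be odd and large, $U=U_\alpha$ and $t_*=3k+k^{17/2}$. Then, every entry of $\operatorname{sgn}\langle\alpha,\beta\rangle\,X(t_*)$ is at least $\frac12k^{-7}$. Moreover, $\int_0^{t_*}\|X\|_2^2dt=O(k^{26/3})$.

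*Proof. Step 1: an isolated leg.* For $\lambda=0$, leg $i$ equals $(\beta_i\zeta_i,-\beta_i\zeta_i)$, where
$$
\dot\zeta_i=-\zeta_i-\zeta_i^3+b_i,\qquad\zeta_i(0)=0,\qquad|\zeta_i|\le k^{10/3}.
$$
Let $\varphi$ be the inverse of $v\mapsto v+v^3$. We use the inequality
$$
(v^3-\bar v^3)(v-\bar v)\ge\tfrac34\bar v^2(v-\bar v)^2. \tag{8}
$$
It shows that, on each of the $2k$ unit intervals, $\zeta_i-\varphi(b_i)$ decays at a rate of at least $\frac34\varphi(k^6)^2\ge k^4/2$. Therefore, $\int_0^{2k}|\zeta_i-\varphi(b_i)|dt=O(k^{1/3})$.

The pair of intervals with $j=i$ contributes $2\alpha_i\varphi(k^6)=2\alpha_ik^2+O(1)$ to $\int\varphi(b_i)dt$. A pair with $d=|j-i|\ge1$ contributes
$$
\alpha_j\big[\varphi(dk^9+k^6)-\varphi(dk^9-k^6)\big]=O(d^{-2/3}),
$$
since $\varphi$ is odd and $\varphi'(v)=O(|v|^{-2/3})$. These terms sum to $O(k^{1/3})$. After time $2k$, we have $\int_{2k}^\infty|\zeta_i|dt\le\int_0^\infty(1+v^2)^{-1}dv$. Consequently,
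$$
\int_0^{3k}\zeta_i\,dt=2k^2\alpha_i+O(k^{1/3}),\qquad|\zeta_i(3k)|\le k^{10/3}e^{-k}. \tag{9}
$$

*Step 2: the coupled system on $[0,3k]$.* Lemma A.2 gives $\|X\|_\infty\le k^{10/3}$. The last equation in (7) then yields $|w|\le\lambda\int_0^{3k}\sum_i|p_i|dt\le3k^{-8/3}$.

Let $e_i$ be the Euclidean norm of $(p_i-\beta_i\zeta_i,\ q_i+\beta_i\zeta_i)$. By (8),
$$
\tfrac12\tfrac d{dt}e_i^2\le-\tfrac34\zeta_i^2e_i^2+\lambda(|\zeta_i|+|w|)e_i\le\tfrac13\lambda^2+\lambda|w|e_i .
$$
Thus, (14) in the appendix gives $e_i\le2\lambda\sqrt k$. We now integrate the equation for $w$. Using (9) and $\int_0^{3k}(k\lambda|w|+|w|^3)dt=O(\lambda k)$, we find
$$
w(3k)=\lambda\big[2k^2\langle\alpha,\beta\rangle+O(k^{4/3})\big],\qquad p_i(3k),\ q_i(3k)=O(\lambda\sqrt k).
$$
Hence, $\|X(3k)\|_2=O(k^{-5})$, and at $t=3k$ the sum of all entries is
$$
\mathbf 1^\top X(t)=\lambda\big[2k^2\langle\alpha,\beta\rangle+O(k^{3/2})\big]. \tag{10}
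$$

*Step 3: the interval $[3k,t_*]$.* Here, $\|X\|_2$ is nonincreasing and $|\frac d{dt}\mathbf 1^\top X|\le\|X\|_2^3=O(k^{-15})$. The total change of the sum is $O(k^{-13/2})=O(\lambda k^{3/2})$, so (10) also holds at $t_*$.

Let $X^\perp$ be $X$ minus its mean. We have $\langle X^\perp,X^{\circ3}\rangle\ge0$, because the cube is increasing. Furthermore,
$$
\|X^\perp\|_2^2\le\|X-w\mathbf 1\|_2^2\le\sum_i\big[3(p_i-w)^2+2(q_i-p_i)^2\big]\le\tfrac3\lambda X^\top LX .
$$
It follows that $\|X^\perp(t_*)\|_2\le e^{-\sqrt k/3}\|X(3k)\|_2$. Every entry of $X(t_*)$ therefore equals
$$
\frac\lambda{2k+1}\big[2k^2\langle\alpha,\beta\rangle+O(k^{3/2})\big].
$$
As $k$ is odd, $|\langle\alpha,\beta\rangle|\ge1$, and the first claim follows. The second one follows from $\|X\|_\infty\le k^{10/3}$ on $[0,3k]$ and $\|X\|_2=O(k^{-5})$ afterwards. ∎

### 3.2 Proof of Theorem 3.1

Set $\Theta=k^{24}$ and take one tree for each $\beta\in\{\pm1\}^k$. We define $A=-\Theta(I\otimes L)-2I$ and obtain $B$ by stacking the matrices $B^\beta$. The controls are
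$$
u_\alpha(t)=\Theta^{3/2}U_\alpha(\Theta t),\qquad\alpha\in\mathcal A:=\{\alpha\in\{\pm1\}^k:\alpha_1=1\}.
$$
They satisfy $\|u_\alpha\|_{L^2}^2\le\Theta^2\cdot2k\cdot3k^{20}\le\rho_k^2$.

*Part (a).* The three-dimensional space of vectors with identical legs is invariant under $L$. On its orthogonal complement, we have $w=0$, and $L$ acts on each leg by the same $2\times2$ matrix. So the symmetric matrix $A$ has at most five distinct eigenvalues. The projections of the two columns of $B$ onto the eigenspaces span the required subspace.

*Part (b), initial phase.* Fix $\alpha$ and let $x^\beta$ be the part of $x_\alpha$ on tree $\beta$. We compare it with $\bar x(t)=\sqrt\Theta X(\Theta t)$, where $X$ solves (7). This function satisfies $\dot{\bar x}=-\Theta L\bar x-\bar x^{\circ3}+B^\beta u_\alpha$. Since $K\le1$,
$$
-2\langle x^\beta-\bar x,x^\beta\rangle+K\|x^\beta\|_2^2\le\|\bar x\|_2^2 .
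$$
Let $\tau=t_*/\Theta\le k^{-15}$. Itô's formula, monotonicity of the cube and localization give
$$
\mathbb E\|x^\beta(\tau)-\bar x(\tau)\|_2^2\le\int_0^\tau\|\bar x\|_2^2dt=\int_0^{t_*}\|X\|_2^2dt=O(k^{26/3}).
$$
We call tree $\beta$ *good* if all entries of $\operatorname{sgn}\langle\alpha,\beta\rangle\,x^\beta(\tau)$ are at least $k^5/4$. The corresponding entries for $\bar x(\tau)$ are at least $k^5/2$ by Proposition 3.2. By Chebyshev's inequality, each tree is good with probability $1-O(k^{-4/3})$. For $M=0$ and large $k$, all trees are good.

*Saturation phase.* The control vanishes for $t\ge\tau$. Let
$$
d\mathcal E(t)=-\mathcal E(t)dt+\mathcal E(t-)dM(t),\quad\mathcal E(\tau)=1,\qquad\vartheta(t)=\int_\tau^t\mathcal E(s)^2ds .
$$
By the product rule and uniqueness, $x_\alpha=\mathcal E\hat x$, where $\hat x$ solves pathwise
$$
\dot{\hat x}=-\Theta(I\otimes L)\hat x-\mathcal E^2\hat x^{\circ3},\qquad\hat x(\tau)=x_\alpha(\tau).
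$$
Let $\phi_\alpha\in\mathbb R^n$ be the vector equal to $\operatorname{sgn}\langle\alpha,\beta\rangle$ on tree $\beta$. Applying Lemma A.2 to each tree gives, for $t>\tau$,
$$
x_\alpha(t)=a(t)\big(\phi_\alpha+e(t)\big),\qquad a=\mathcal E/\sqrt{2\vartheta}. \tag{11}
$$
Here, all entries of $e$ have modulus at most $2$. On good trees, their modulus is at most
$$
1-(1+8k^{-10}/\vartheta)^{-1/2}\le4k^{-10}/\vartheta .
$$

The process $Z(t)=e^{t-\tau}\mathcal E(t)$ is a martingale with mean one and variance $e^{K(t-\tau)}-1$. Let $\Omega_0$ be the event that $|Z-1|\le\frac12$ on $[\tau,\tau+\frac1{10}]$. Doob's inequality gives $\mathbb P(\Omega_0)\ge1-4(e^{1/10}-1)\ge\frac12$. On $\Omega_0$, we have $0.4\le\mathcal E\le1.5$ on this interval. For $t\in[\tau+\frac1{20},\tau+\frac1{10}]$, we hence obtain $a(t)\ge\frac12$ and $\vartheta(t)\ge\frac1{125}$ on $\Omega_0$, as well as
$$
\mathbb E\big[1_{\Omega_0}\|e(t)\|_2^2\big]=O(nk^{-4/3}).
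$$

*Conclusion.* Given $\mathcal V$, Lemma A.3 provides $\alpha\in\mathcal A$ with $\operatorname{dist}(\phi_\alpha,\mathcal V)^2\ge n/(2k)$. For this $\alpha$ and the above times $t$, the triangle inequality yields
$$
\sqrt{\mathbb E\operatorname{dist}(x_\alpha(t),\mathcal V)^2}\ge\frac12\Big(\frac12\sqrt{\frac nk}-O(\sqrt n\,k^{-2/3})\Big)\ge\frac15\sqrt{\frac nk}.
$$
Integrating over an interval of length $\frac1{20}$ gives the first inequality in (b). The second one follows from $\|B\|_2\le\sqrt{2n}$. ∎

### 3.3 Consequences for Gramians

**Corollary 3.3.** Consider the system of Theorem 3.1 with $C=I$, and let $r\le2^{k-2}$.

(a) For $c_1=1$ and each $\epsilon>0$, (4) has solutions $P_\epsilon,Q>0$ with $\sigma_j\le\sqrt\epsilon$ for all $j>10$. Here, $Q$ solves the equality in (4), and $\operatorname{tr}P_\epsilon$ tends to the infimal trace as $\epsilon\to0$.

(b) Average monotonicity Gramians for any set containing all $u_\alpha$ satisfy
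$$
e^c\lambda_{r+1}(P)\ge110^{-2}k^{-70}\|B\|_2^2 .
$$

(c) If a reduced system (2) of order $r$ satisfies $\|y-y_r\|_{L^2}\le\eta\|u\|_{L^2}$ for all $u$, then $\eta\ge k^{-35}\|B\|_2/110$. In particular, this holds for the constant in (6).

*Proof.* We have $\tilde A=\tilde A^\top\le-\frac12I$. The matrix $P_0=\int_0^\infty e^{\tilde At}BB^\top e^{\tilde At}dt$ has rank at most $10$, and every solution of the first inequality in (4) dominates it. Now, $P_\epsilon=P_0+\epsilon I$ and $Q=(-2\tilde A)^{-1}\le I$ give (a).

For (b), let $\mathcal V$ be spanned by $r$ leading eigenvectors of $P$. Then, $\operatorname{dist}(x,\mathcal V)^2\le\lambda_{r+1}(P)\,x^\top P^{-1}x$, and we combine (5) with Theorem 3.1. Part (c) follows from (3). ∎

**Remark 3.4.** Part (a) corresponds to the computation proposed in [11, Section 4.3]. Its HSVs suggest that ten states suffice. This is correct if $f$ is replaced by $x-x\|x\|_2^2$, another example of [11], since the subspace in Theorem 3.1(a) is then invariant. Both nonlinearities have the same growth and one-sided Lipschitz constants. These constants and the linear part thus cannot distinguish an exact reduction to order ten from the situation in Theorem 3.1(b).

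## 4 Extension to a single output

For $M=0$ and $f(x)=x-x^{\circ3}$, every reduced system (2) has the form
$$
\dot x_r=A_rx_r+H_r(x_r\otimes x_r\otimes x_r)+B_ru,\quad x_r(0)=0,\qquad y_r=C_rx_r. \tag{12}
$$
We now admit all systems (12), whether or not they arise from a projection. Their coefficients have to lie in a finite set $\mathbb F$ fixed in advance, such as a floating point format. If $x_r$ blows up, the error counts as infinite.

**Theorem 4.1.** Let $M=0$, let $k$ be odd and sufficiently large, and let $\mathbb F\subset\mathbb R$ with $\log_2|\mathbb F|\le2^{k/4}$. There is a system (1) with $f(x)=x-x^{\circ3}$, $A=A^\top\le-2I$, two inputs and one output that has the following property. Every system (12) with $r\le2^{k/8}$ and coefficients in $\mathbb F$ satisfies
$$
\|y-y_r\|_{L^2}\ge k^{-370}\|C\|_2\|B\|_2\,\rho_k
$$
for one of the controls $u_\alpha$.

*Proof.* We keep $A,B,n,x_\alpha,\phi_\alpha$ from Section 3 and construct many larger systems with well separated outputs. Let $N=n3^n$. We divide the Euclidean inner product by $n$ on $\mathbb R^n$, and by $N$ on $\mathbb R^N$ and $\mathbb R^{2N}$. The resulting products, norms and adjoints are written $(\cdot,\cdot)$, $|\cdot|$ and $^*$. The mean of the entries of a vector is denoted by $\operatorname{av}$.

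Comparison with the zero solution in Lemma A.1 gives $|x_\alpha(t)|\le k^{35}$. By (11), $|x_\alpha(t)-a(t)\phi_\alpha|=O(k^{-10})$ on $[\frac12,1]$, where $a(t)\asymp1$ does not depend on $\alpha$.

*Step 1: a family of cubic forms.* Let $\Gamma\ge k^{-1}I$ be the matrix of Lemma A.3. The vectors $\psi_\alpha=\sum_{\alpha'}(\Gamma^{-1/2})_{\alpha\alpha'}\phi_{\alpha'}$ are orthonormal, and we complete them to an orthonormal basis $(\psi_j)$ of $\mathbb R^n$.

Choose $\omega_1,\dots,\omega_n\in\mathbb R^N$ that are independent under the uniform distribution on the $N$ indices and take the values $\sqrt2$ and $-1/\sqrt2$ with probabilities $\frac13$ and $\frac23$. Their first three moments are $0$, $1$ and $2^{-1/2}$. For $g\in\{\pm1\}^{\mathcal A}$, extended by ones, the map
$$
T_gx=\sum_jg_j(\psi_j,x)\,\omega_j
$$
is an isometry with $\operatorname{av}T_gx=0$. Khintchine's inequality for bounded centered variables gives $|(T_gx)^{\circ3}|=O(|x|^3)$. Moreover,
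$$
h_g(x):=\operatorname{av}(T_gx)^{\circ3}=2^{-1/2}\sum_jg_j(\psi_j,x)^3,\qquad h_g(\phi_\alpha)=2^{-1/2}(Hg)_\alpha,
$$
where $H$ is the entrywise cube of $\Gamma^{1/2}$. The Schur product theorem gives $H\ge k^{-3/2}I$. The formula also shows that $h_g$ is Lipschitz on bounded sets, uniformly in $g$ and $k$.

*Step 2: the systems.* Let $\delta=k^{-110}$, and let $R:\mathbb R^n\to\mathbb R^N$ repeat each entry $3^n$ times. Then,
$$
E(x,\chi)=\big(\sqrt{1-\delta^2}\,Rx,\ \delta T_gx+\chi\mathbf 1\big)
$$
is an isometry from $\mathbb R^n\times\mathbb R$ into $\mathbb R^{2N}$. For $\kappa\ge1$, we set
$$
A_g+I=E\operatorname{diag}(A+I,-k)E^*-\kappa(I-EE^*),\qquad B_gu=\frac{E(Bu,0)}{1-\delta^2}.
$$
Let $C$ take the mean of the last $N$ entries. We have $A_g=A_g^\top\le-2I$, $CE(x,\chi)=\chi$ and $\|C\|_2\|B_g\|_2=O(1)$.

As an approximate solution for $u=u_\alpha$, we take $E(\bar x,\bar\chi)$ with
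$$
\bar x=\frac{x_\alpha}{1-\delta^2},\qquad\dot{\bar\chi}=-k\bar\chi-\delta^3h_g(\bar x),\quad\bar\chi(0)=0 .
$$
Then, $\bar\chi=O(\delta^3k^{105})$. Applying $E^*$ to the residual gives
$$
\big(\delta\,T_g^*(\delta T_g\bar x+\bar\chi\mathbf 1)^{\circ3},\ \ 3\delta^2\bar\chi|\bar x|^2+\bar\chi^3\big),
$$
which has norm $O(\delta^4k^{105})=O(\delta^3k^{-5})$. The remaining part of the residual is orthogonal to $\operatorname{im}E$ and does not depend on $\kappa$. For sufficiently large $\kappa$, Lemma A.1 therefore shows that the true output is $y_{g,\alpha}=\bar\chi+O(\delta^3k^{-5})$.

For $t\ge\frac34$, the contribution of $[0,\frac12]$ to $\bar\chi(t)$ carries a factor of at most $e^{-k/4}$. Hence, on $[\frac34,1]$,
$$
y_{g,\alpha}(t)=-\delta^3\big[\theta(t)(Hg)_\alpha+O(k^{-5})\big],\qquad\theta(t)=\frac{\int_{1/2}^te^{-k(t-s)}a(s)^3ds}{\sqrt2(1-\delta^2)^3}\asymp\frac1k .
$$

*Step 3: counting.* A greedy choice and Hoeffding's inequality give at least $e^{|\mathcal A|/8}=\exp(2^{k-4})$ vectors $g$ with mutual Hamming distances of at least $|\mathcal A|/4$. Any two of them satisfy $\|H(g-g')\|_2\ge k^{-3/2}\sqrt{|\mathcal A|}$, so some entry of $H(g-g')$ has modulus at least $k^{-3/2}$. For the corresponding $\alpha$ and large $k$,
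$$
\|y_{g,\alpha}-y_{g',\alpha}\|_{L^2}>2k^{-333}.
$$
A given system (12) can thus be within $k^{-333}$ of $y_{g,\alpha}$ for all $\alpha$ for at most one of these $g$. It has at most $5r^4$ coefficients, so the number of admissible systems is at most $2^{k/8}\,2^{5\cdot2^{3k/4}}<\exp(2^{k-4})$. Some $g$ is therefore missed by all of them. The claim follows since $\|C\|_2\|B_g\|_2\rho_k=O(k^{69/2})$. ∎

## 5 Optimal order for convex gradient systems

In this section, $M=0$. We call (1) a *convex gradient system* if $Ax+f(x)=-\nabla\Phi(x)$, where $\Phi\ge\Phi(0)=0$ is convex with a locally Lipschitz gradient. This covers the noise-free systems of Sections 3 and 4.

### 5.1 A dimension-free error bound

**Theorem 5.1.** Given a convex gradient system with $m$ inputs, $\rho>0$ and $k\in\mathbb N$, there is a reduced system (2) with $W=V$ and $r\le2^{5mk}$ such that
$$
\sup_{t\in[0,1]}\|x(t)-Vx_r(t)\|_2\le10\sqrt{m/k}\,\|B\|_2\,\rho\qquad\text{whenever }\|u\|_{L^2}\le\rho .
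$$

*Proof.* After rescaling, we can assume $\rho=\|B\|_2=1$. Let $h=1/k$ and $w(t)=\int_0^tu\,ds$. Round $w(jh)$ down componentwise to $\hat w_j\in h\mathbb Z^m$, and write $\hat w_j-\hat w_{j-1}=ha_j$. Each entry of $a_j\in\mathbb Z^m$ differs by at most one from the corresponding mean of $u$ over the $j$th step. Hence,
$$
h\sum_{j=1}^k\|a_j\|_2^2\le4m,\qquad\sum_{j=1}^k|a_{j,l}|\le2k\quad(l=1,\dots,m).
$$
There are at most $\big(2^k\binom{3k}k\big)^m\le2^{4mk}$ such sequences. For each of them, define
$$
X_0=0,\qquad X_j+h\nabla\Phi(X_j)=X_{j-1}+hBa_j,\quad j=1,\dots,k .
$$
These equations are uniquely solvable by convexity. Let the columns of $V$ be an orthonormal basis of the span of $\operatorname{im}B$ and all these iterates. Then, $r\le m+k2^{4mk}\le2^{5mk}$.

Fix $u$. Put $X(t)=X_j$ on $((j-1)h,jh]$ and $Y(t)=Bw(t)-\int_0^t\nabla\Phi(X)ds$. Integrating $\frac d{dt}\Phi(x)$ and using $\Phi\ge0$ gives $\|\nabla\Phi(x)\|_{L^2}\le1$. Likewise, summing $\Phi(X_j)-\Phi(X_{j-1})\le\langle\nabla\Phi(X_j),X_j-X_{j-1}\rangle$ gives $\|\nabla\Phi(X)\|_{L^2}\le2\sqrt m$.

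Thus, $\|\dot Y\|_{L^2}\le3\sqrt m$. As $Y(jh)-X_j=B(w(jh)-\hat w_j)$, we obtain $\|Y-X\|_{L^2}\le4\sqrt m\,h$. Monotonicity of $\nabla\Phi$ yields
$$
\tfrac12\tfrac d{dt}\|x-Y\|_2^2\le\langle\nabla\Phi(x)-\nabla\Phi(X),Y-X\rangle,
$$
so that $\sup_t\|x-Y\|_2^2\le24mh$.

The function $Vx_r$ is the controlled gradient flow of $\Phi$ restricted to $\operatorname{im}V$. This subspace contains $\operatorname{im}B$, all $X_j$ and hence all $\nabla\Phi(X_j)$. The restricted system therefore has the same $X$ and $Y$. The same argument gives $\sup_t\|Vx_r-Y\|_2^2\le24mh$, and the triangle inequality completes the proof. ∎

### 5.2 Optimality of the exponent

**Theorem 5.2.** Let $s\in\mathbb N$. For all sufficiently large $k$, there is a convex gradient system with one input, $\|B\|_2=1$, $A=A^\top<0$ and odd $f$ that has the following property. For every subspace $\mathcal V$ with $\dim\mathcal V\le2^{k-1}$, some control with $\|u\|_{L^2}\le1$ gives
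$$
\|\operatorname{dist}(x,\mathcal V)\|_{L^2}\ge\gamma_s\,k^{-1/2-6/s},
$$
where $\gamma_s>0$ depends only on $s$.

*Proof.* Constants may depend on $s$. The system has three parts. A linear part $z$ addresses memory cells $\xi_j$, and variables $\eta_J$ detect which set $J$ of cells has been addressed.

*Step 1: addresses.* Let $q=256k$. There is a family $\mathcal J$ of at least $2^k$ subsets of $\{1,\dots,q\}$ of size $k$ whose pairwise intersections have size at most $k/4$. Indeed, identify such sets with the graphs of words in $\{1,\dots,256\}^k$ and choose greedily. Each choice excludes at most $2^k256^{3k/4}$ words.

Next, choose unit vectors $\nu^j=(\nu^j_0,\dots,\nu^j_s)$, $j=1,\dots,q$, with nonnegative entries and with their last $s$ coordinates on a grid in $[0,(2s)^{-1/2}]^s$. Then, $\nu_0^j\ge2^{-1/2}$ and
$$
\langle\nu^i,\nu^j\rangle\le1-2\Delta\quad(i\ne j),\qquad\Delta\asymp k^{-2/s}.
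$$

Consider $\dot{\bar z}_l=-l\bar z_l+U$, $\bar z_l(0)=0$, for $l=1,\dots,2s+1$, and let $D=\frac d{dt}$. If $p$ is smooth and vanishes near zero, the control $U=\prod_l(D+l)p$ gives $\bar z_l=\prod_{l'\ne l}(D+l')p$. These products form a basis of the polynomials in $D$ of degree at most $2s$. Let $\pi_j$ be the even real polynomial of degree at most $2s$ with $\pi_j(\mathrm il)=\nu_l^j$ for $l=0,\dots,s$. Then, there are linear forms $\ell_j$ of norm $O(1)$ with $\ell_j(\bar z)=\pi_j(D)p$.

Set $T=2k\Delta^{-2}$. Given $J\in\mathcal J$, divide $[0,T/2]$ into $k$ slots of length $\Delta^{-2}$, one for each $j\in J$. In the slot of $j$, take
$$
p(t)=\chi(t)\sum_{l=0}^s\nu_l^j\cos(lt).
$$
Here, $\chi$ is a fixed smooth bump with values in $[0,1]$, rescaled to the slot, supported in its interior and equal to one on its middle third. Let $p=0$ after $T/2$. Then, $U=O(1)$, and in the slot of $j$,
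$$
\ell_i(\bar z(t))=\chi(t)\sum_{l=0}^s\nu_l^i\nu_l^j\cos(lt)+O(\Delta^2). \tag{13}
$$
The sum lies in $[0,\langle\nu^i,\nu^j\rangle]$, since $\nu_0^i\nu_0^j\ge\frac12$.

*Step 2: the potential.* Let $\Psi_a(v)=\frac12(|v|-a)_+^2$, $\mu=\Delta\sqrt k$ and $v_J=\mathbf 1_J/\sqrt k$. We consider on $[0,T]$ the gradient flow of the even convex function
$$
\Phi(z,\xi,\eta)=\frac12\sum_llz_l^2+\Delta\sum_{j=1}^q\Psi_{1-\Delta}\big(\ell_j(z)-\xi_j\big)+\frac1{10T}\sum_{J'\in\mathcal J}\Psi_{\mu/2}\big(\langle v_{J'},\xi\rangle-\eta_{J'}\big),
$$
with $U$ added to each equation for $z_l$. As an approximate solution we take $(\bar z,\bar\xi,0)$, where
$$
\dot{\bar\xi}_j=\Delta\big(\ell_j(\bar z)-\bar\xi_j-1+\Delta\big)_+,\qquad\bar\xi_j(0)=0 .
$$
By (13), $\bar\xi_j$ moves only if $j\in J$ and only in the slot of $j$. It stays in $[0,\Delta+O(\Delta^2)]$, and the negative branch of $\Psi_{1-\Delta}$ is never active.

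At times in the middle third of this slot that are within $\Delta^{3/4}$ of $2\pi\mathbb Z$, we have $\ell_j(\bar z)\ge1-O(\Delta^{3/2})$. The measure of this set, multiplied by the rate $\Delta$, is of order $\Delta^{-1/4}\to\infty$. Hence, $\bar\xi_j=(1+o(1))\Delta$ on $[T/2,T]$ for all $j\in J$.

*Step 3: the residual.* In the equation for $z$, the residual is $\sum_j\dot{\bar\xi}_j\nabla\ell_j$. At most one term is nonzero at a time, and
$$
\int_0^T\dot{\bar\xi}_j^2dt\le\bar\xi_j(T)\sup_t\dot{\bar\xi}_j=O(\Delta^3).
$$
Its $L^2(0,T)$ norm is thus $O(\sqrt{k\Delta^3})=o(\mu)$.

The remaining residual comes from the last sum in $\Phi$. We have
$$
0\le\langle v_J,\bar\xi\rangle\le(1+o(1))\mu,\qquad0\le\langle v_{J'},\bar\xi\rangle\le(\tfrac14+o(1))\mu\quad(J'\ne J).
$$
So only $J'=J$ contributes, with an $L^1(0,T)$ norm of at most $(\frac{\sqrt2}{20}+o(1))\mu$. By Lemma A.1, the true solution stays within $\mu/10$ of $(\bar z,\bar\xi,0)$.

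Consequently, each argument $\langle v_{J'},\xi\rangle-\eta_{J'}$ differs from $\langle v_{J'},\bar\xi\rangle$ by at most $0.15\mu$. For $J'\ne J$, this gives $\eta_{J'}\equiv0$. For $J$, it gives $\dot\eta_J\ge0$ throughout and $\dot\eta_J\ge0.03\mu/T$ on $[T/2,T]$. Hence, $\eta_J\ge\mu/200$ on $[3T/4,T]$.

*Step 4: conclusion.* The projection of $\mathcal V$ onto the $\eta$-coordinates has dimension at most $|\mathcal J|/2$. Some coordinate vector $e_J$ therefore has distance at least $2^{-1/2}$ from it. For this $J$, the state has distance at least $\mu/300$ from $\mathcal V$ on $[3T/4,T]$.

Finally, $x(t)=\theta\,(z,\xi,\eta)(Tt)$ solves a convex gradient system on $[0,1]$ with $\|B\|_2=1$ and $u(t)=\theta T\sqrt{2s+1}\,U(Tt)$. We can take $\theta\asymp1/T$ with $\|u\|_{L^2}\le1$, and then
$$
\theta\mu\asymp\Delta^3k^{-1/2}\asymp k^{-1/2-6/s}.
$$
Adding a sufficiently small multiple of $\|x\|_2^2$ to the potential makes $A$ negative definite. By Lemma A.1, this preserves the estimate. ∎

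For a class of noise-free systems, let $r_*(\varepsilon)$ be the least $r$ with the following property. For each system in the class and each $\rho>0$, some reduced system (2) of order at most $r$ satisfies $\|x-Vx_r\|_{L^2}\le\varepsilon\|B\|_2\rho$ whenever $\|u\|_{L^2}\le\rho$. Theorems 3.1, 5.1 and 5.2 together with (3) give the following summary.

**Corollary 5.3.** Let $\varepsilon\to0$.

(a) For noise-free reaction diffusion systems on graphs with two inputs, there are constants $\gamma,\gamma'>0$ with
$$
\exp(\gamma\varepsilon^{-1/35})\le r_*(\varepsilon)\le\exp(\gamma'\varepsilon^{-2}).
$$

(b) For convex gradient systems with a fixed number of inputs, $r_*(\varepsilon)=\exp(\varepsilon^{-2+o(1)})$.

**Remark 5.4.** We have not optimized the number $35$, and the exact exponent in (a) remains open. The lower bounds are asymptotic worst-case statements, and those for the cubic use controls whose norm grows with $k$. They do not conflict with the good results observed on an interval in [11], and they do not apply to general approximations on nonlinear manifolds.

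## Appendix A Supporting lemmas

We use the following form of Gronwall's lemma [3, Lemme A.5]. If $e\ge0$ is continuous, $a\ge0$ and $b\ge0$ is integrable, then
$$
e(t)^2\le a^2+2\int_0^tb\,e\,ds\ \ \text{for all }t\quad\Longrightarrow\quad e(t)\le a+\int_0^tb\,ds . \tag{14}
$$

**Lemma A.1.** Let $\Pi$ be an orthogonal projection, possibly zero, and let $\kappa>0$. Suppose that $\langle x-z,G(t,x)-G(t,z)\rangle\le-\kappa\|\Pi(x-z)\|_2^2$ for all $t,x,z$. Let $\dot x=G(t,x)$ and $\dot{\bar x}=G(t,\bar x)+R_1+R_2$ on $[0,T]$, where $x(0)=\bar x(0)$ and $R_2(t)\in\operatorname{im}\Pi$. Then,
$$
\sup_{t\le T}\|x(t)-\bar x(t)\|_2\le\|R_1\|_{L^1(0,T)}+(2\kappa)^{-1/2}\|R_2\|_{L^2(0,T)} .
$$

*Proof.* For $e=\|x-\bar x\|_2$, Young's inequality gives $\frac12\frac d{dt}e^2\le\|R_1\|_2\,e+\|R_2\|_2^2/(4\kappa)$. Now apply (14). ∎

**Lemma A.2.** Let $L$ be a graph Laplacian and $\dot z=-Lz-\gamma(t)z^{\circ3}+b(t)$, where $\gamma\ge0$ and $b$ are bounded and measurable.

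(a) If $\gamma=1$, $z(0)=0$ and $\|b(t)\|_\infty\le R^3$ for all $t$, then $\|z(t)\|_\infty\le R$.

(b) If $b=0$ and $\vartheta(t)=\int_0^t\gamma\,ds$, then $\|z(t)\|_\infty\le(2\vartheta(t))^{-1/2}$. If, in addition, all entries of $z(0)$ are at least $v>0$, then all entries of $z(t)$ are at least $(v^{-2}+2\vartheta(t))^{-1/2}$.

*Proof.* The off-diagonal entries of $-L$ are nonnegative, so the comparison principle for cooperative systems applies. Moreover, $L\mathbf 1=0$. For (a), compare with $\pm R\mathbf 1$. For (b), compare with the solutions $v(1+2v^2\vartheta)^{-1/2}\mathbf 1$, $v\in\mathbb R$. ∎

**Lemma A.3.** The matrix $\Gamma=\big(\frac1n\langle\phi_\alpha,\phi_{\alpha'}\rangle\big)_{\alpha,\alpha'\in\mathcal A}$ satisfies $\Gamma\ge k^{-1}I$. If $\dim\mathcal V\le2^{k-2}$, then $\operatorname{dist}(\phi_\alpha,\mathcal V)^2\ge n/(2k)$ for some $\alpha\in\mathcal A$.

*Proof.* Let $k=2l+1$ and $\chi_S(\alpha)=\prod_{i\in S}\alpha_i$. By [9, Theorem 5.19],
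$$
\operatorname{sgn}\langle\alpha,\beta\rangle=\sum_{|S|\text{ odd}}d_S\,\chi_S(\alpha)\chi_S(\beta),\qquad|d_S|=4^{-l}\binom{2l}l\binom lj\Big/\binom{2l}{2j}\quad\text{for }|S|=2j+1 .
$$
Hence, $\Gamma_{\alpha\alpha'}=\sum_Sd_S^2\chi_S(\alpha)\chi_S(\alpha')$. The characters with odd $|S|$ restrict to an orthogonal basis of $\mathbb R^{\mathcal A}$ with squared norms $4^l$. The eigenvalues of $\Gamma$ are therefore
$$
4^ld_S^2=4^{-l}\binom{2j}j\binom{2l-2j}{l-j}\frac{\binom{2l}l}{\binom{2l}{2j}}\ge\frac1{\sqrt{(4j+1)(4l-4j+1)}}\ge\frac1k,
$$
where we used $\binom{2j}j\ge4^j/\sqrt{4j+1}$. The Eckart–Young theorem now gives
$$
\sum_{\alpha\in\mathcal A}\operatorname{dist}(\phi_\alpha,\mathcal V)^2\ge\frac nk\,(2^{k-1}-\dim\mathcal V),
$$
and averaging over $\alpha$ concludes the proof. ∎
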